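\documentclass[10pt,a4paper]{article}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{note}{Note}[section]

\newcommand{\IR}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}
\begin{center}
\textbf{\Large
  A Direct Proof of Mori's Condition for\\
  Stabilizable Plants with no Coprime Factorizations
}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\section{Introduction}
Mori~\cite{mori99} extended an example of Anantharam~\cite{anantharam}
to a condition under which a commutative ring, possibly with
zerodivisors, admits a causal stabilizable plant with no coprime
factorization. His proof rests on the stabilizability criterion of Mori
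and Abe~\cite{moriabe}, which is established by means of projective
modules and coprime factorizations over localizations. A much shorter
route is Quadrat's criterion~\cite{quadrat03a}, but it is stated for
integral domains and does not address the causality of the controller.
In this paper we prove Mori's result in its full generality, in a few
lines and from the definitions alone. We write down two candidate
controllers and observe that at least one of them is well defined, causal
and stabilizing. The computation of the closed loop is the same as
Quadrat's. Our contribution is the choice between the two candidates,
which handles zerodivisors and causality in one step. We also replace
Mori's separate arguments for his two models, $\Z[\sqrt5i]$ and
$\IR[x^2,x^3]$, by a single proof that every causal single-input
single-output plant of these models is stabilizable.

\section{Preliminaries}
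The setting is that of~\cite{mori99}, as specified in Section~2
of~\cite{mori99p}. Only single-input single-output plants will be needed.

The stable causal transfer functions form a commutative ring $\cA$ with
$1\neq0$, and $\cF$ is its total ring of fractions. A prime ideal $\cZ$
of $\cA$ containing all zerodivisors is fixed. Thus every element of
$\cA\setminus\cZ$ is a unit of $\cF$. An element of $\cF$ is
\emph{causal} if it can be written as $n/d$ with $n\in\cA$ and
$d\in\cA\setminus\cZ$.

A controller $c\in\cF$ \emph{stabilizes} a plant $p\in\cF$ if $1+pc$ is a
unit of $\cF$ and the matrix
\[
  H(p,c)=\frac{1}{1+pc}\begin{bmatrix}1&-p\\ c&1\end{bmatrix}
\]
has its entries in $\cA$. The plant is \emph{stabilizable} if such a $c$
exists.

A pair $(a,b)$ of elements of $\cA$ is \emph{coprime} if $ua+vb=1$ for
some $u,v\in\cA$. A \emph{coprime factorization} of $p$ is an expression
$p=n_0/d_0$ in which $(n_0,d_0)$ is coprime and $d_0$ is a
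nonzerodivisor. For scalar plants, right- and left-coprime factorizations
are the same thing. A fraction is written only when its denominator is a
nonzerodivisor.

\section{Anantharam's Result and Mori's Generalization}
\subsection{Anantharam's Result}
Vidyasagar, Schneider and Francis~\cite{vsf} asked whether closed-loop
stability forces the plant and the controller to have coprime
factorizations. The counterexample of~\cite{anantharam} is the plant
$(1+\sqrt5i)/2$ over $\cA=\Z[\sqrt5i]$. It comes from the two
factorizations $3\cdot2=(1-\sqrt5i)(1+\sqrt5i)$, and we recover it in
Example~\ref{ex:quadratic}.

\subsection{A Direct Proof of the Generalization}
The main result of~\cite{mori99} is the following.

\begin{proposition}[{\cite[Proposition 3.1]{mori99}}]\label{prop:main}
Let $a,b,a',b'\in\cA$ be such that
\begin{itemize}
\item[(i)] $ab=a'b'$;
\item[(ii)] $a/a'$ is causal and has no coprime factorization;
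\item[(iii)] $(a,b)$ is coprime.
\end{itemize}
Then some causal stabilizable plant has neither a right- nor a
left-coprime factorization. In fact, $a/a'$ is such a plant.
\end{proposition}

We derive it from an explicit version of Proposition~3.2
of~\cite{mori99}.

\begin{proposition}\label{prop:formula}
Let $p=n/d$ with $n\in\cA$ and $d\in\cA\setminus\cZ$. Suppose that
$a,b,a',b',u,v\in\cA$ satisfy
\[
  pa'=a,\qquad pb=b',\qquad ua+vb=1.
\]
Then $vb+tad\notin\cZ$ for at least one $t\in\{0,1\}$. For any such $t$,
\begin{equation}\label{eq:c}
  c=\frac{(u-td)\,a'}{vb+tad}
\end{equation}
is a causal stabilizing controller of $p$.
\end{proposition}

\begin{proof}
If both $vb$ and $vb+ad$ were in $\cZ$, then so would be $ad$, and hence
also $d=u(ad)+d(vb)$, a contradiction. So $s=vb+tad\notin\cZ$ for some
$t\in\{0,1\}$, and $c$ is well defined and causal. Now
$s+pcs=s+(u-td)a=1$. Therefore $1+pc=s^{-1}$, and
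\[
  H(p,c)=\begin{bmatrix}s&-ps\\ cs&s\end{bmatrix}
        =\begin{bmatrix}s&-(vb'+tan)\\ (u-td)a'&s\end{bmatrix}
\]
has its entries in $\cA$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Put $p=a/a'$. Dividing (i) by $a'$ gives $pb=b'$. By (ii) and (iii),
Proposition~\ref{prop:formula} applies, so $p$ is stabilizable. By (ii)
it has no coprime factorization.
\end{proof}

We compare this with earlier work. Over an integral domain,
Quadrat~\cite{quadrat03a} showed that $p$ is stabilizable if and only if
there are $s,q\in\cA$ with $s+pq=1$ and $ps\in\cA$, and that $q/s$ is then
a stabilizing controller provided that $s\neq0$. (See also
\cite[Theorem 2.3]{lq}, where the sign convention is the opposite one.)
When $vb\neq0$, the choice $s=vb$, $q=ua'$ gives
Proposition~\ref{prop:main} for integral domains. This is the case $t=0$
of~\eqref{eq:c}, and we claim no novelty for it.

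In a general ring, $vb$ can be a nonzero zerodivisor, and then $ua'/(vb)$
does not exist; see Note~\ref{note:zero}. The idea of repairing a
denominator by changing the solution of a B\'ezout-type equation is also
known. It is used for matrices in~\cite{moriabe}, and to avoid a zero
denominator over a domain in the proof of \cite[Lemma 4.1]{lq}. The point
of Proposition~\ref{prop:formula} is that the single correction $ad$
always suffices. Even the primality of $\cZ$ is not used. The earlier
proofs known to us that allow zerodivisors go through the criterion
of~\cite{moriabe} or the local-global principle of~\cite{mori00}. Those
results also cover multivariable plants, which
Proposition~\ref{prop:main} does not require.

For the two examples of~\cite{mori99} we need one standard remark. Let
$p=n_0/d_0$ with $u_0n_0+v_0d_0=1$. If $\lambda$ and $\lambda p$ are in
$\cA$, then $\lambda=d_0(u_0\lambda p+v_0\lambda)$ is a multiple of
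$d_0$. In particular, when $p=a/a'$ and $ab=a'b'$,
\begin{equation}\label{eq:div}
  \mbox{the denominator $d_0$ of a coprime factorization divides both
  $a'$ and $b$.}
\end{equation}

\begin{example}\label{ex:quadratic}
Let $l>k\geq2$ be coprime integers, and let $\theta=\sqrt{kl-1}\,i$,
$\cA=\Z[\theta]$ and $\cZ=\{0\}$. Anantharam's model is the case $k=2$,
$l=3$. Take
\[
  a=l,\qquad b=k,\qquad a'=1-\theta,\qquad b'=1+\theta .
\]
Conditions (i) and (iii) hold, and $p=a/a'=(1+\theta)/k$ is causal.
Suppose that $p$ has a coprime factorization. By~\eqref{eq:div}, the
integer $|d_0|^2$ divides $\gcd(kl,k^2)=k$. Every nonreal element of
$\cA$ has squared modulus at least $kl-1>k$, so $d_0\in\Z$. As $d_0$
divides $1-\theta$, it equals $\pm1$. Then $p\in\cA$, which is false.
Hence (ii) holds.

The assignment in~\cite{mori99} is instead $a=1+\theta$, $b=1-\theta$.
That pair is not coprime in Anantharam's model, since both elements
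vanish under the homomorphism $\cA\to\Z/2\Z$ with $\theta\mapsto1$.
\end{example}

\begin{example}\label{ex:delay}
The delay system without the unit delay is modeled by
$\cA=\IR[x^2,x^3]$, the ring of real polynomials with no term of degree
one. Here $\cZ$ consists of the elements of $\cA$ vanishing at $x=0$.
Take
\[
  a=1-x^3,\qquad b=1+x^3,\qquad a'=1-x^2,\qquad b'=1+x^2+x^4 .
\]
Then $ab=a'b'$, $a+b=2$, and $p=a/a'$ is causal. By~\eqref{eq:div}, the
denominator of a coprime factorization would divide $b+xa'=1+x$ in
$\IR[x]$. Being in $\cA$, it would be constant. This is impossible
because $p$ has a pole at $x=-1$. Hence (i)--(iii) hold.
\end{example}

\section{Stabilizability and Explicit Controllers in the Two Models}
Proposition~\ref{prop:formula} applies to every causal plant of the two
models. We first prove this and then compute controllers for the plants
of the examples.

\subsection{Stabilizability}
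The next statement contains Propositions~4.1 and~4.2 of~\cite{mori99}.

\begin{proposition}\label{prop:models}
Let $\cA=\Z[\sqrt5i]$ with $\cZ=\{0\}$, or let $\cA=\IR[x^2,x^3]$ with
$\cZ$ as in Example~\ref{ex:delay}. Then every causal $p\in\cF$ has a
causal stabilizing controller. In the first case every element of $\cF$
is causal.
\end{proposition}

\begin{proof}
Let $\cR$ be $\Z$ in the first case and $\IR[x^2]$ in the second. It is a
principal ideal domain contained in $\cA$, and $\cF$ has dimension two
over its field of fractions. So $1,p,p^2$ are linearly dependent over
$\cR$. After removing the greatest common divisor of the coefficients, we
have
\[
  \alpha p^2+\beta p+\gamma=0,\qquad \rho\alpha+\sigma\beta+\tau\gamma=1
\]
with $\alpha,\beta,\gamma,\rho,\sigma,\tau\in\cR$.

The element $w=\alpha p$ satisfies $w^2+\beta w+\alpha\gamma=0$, and we
claim that $w\in\cA$. In the first case this holds because $\Z[\sqrt5i]$
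is the ring of algebraic integers of $\Q(\sqrt5i)$. In the second case
$w$ is a rational function integral over $\IR[x]$, hence a polynomial.
Write $p=n/d$ with $n,d\in\cA$ and $d(0)\neq0$. Neither $d$ nor
$dw=\alpha n$ has a term of degree one, so $w$ has none. This proves the
claim.

Now define elements of $\cA$ by
\begin{equation}\label{eq:data}
\begin{aligned}
  a'&=-\sigma\alpha-\tau(w+\beta), &\qquad a&=-\sigma w+\tau\gamma,\\
  b&=\rho\alpha+\sigma(w+\beta), & b'&=\rho w-\sigma\gamma .
\end{aligned}
\end{equation}
From $p\alpha=w$ and $p(w+\beta)=-\gamma$ we get $pa'=a$ and $pb=b'$.
Moreover $a+b=1$. Proposition~\ref{prop:formula} applies with $u=v=1$.
\end{proof}

\begin{note}
The primitive quadratic equation is a classical tool for showing that
proper ideals of a quadratic order are invertible; see \cite[\S7]{cox}.
The stabilizability in the first case also follows from Quadrat's theorem
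that all plants over a Pr\"ufer domain are
stabilizable~\cite{quadrat03b}. The argument for this case
in~\cite{mori99} asserts that two integers, denoted there by $\alpha'$
and $\beta$, are coprime. For $p=(2+\sqrt5i)/3$ both are equal to~$3$, so
the proof above also fills a gap.
\end{note}

\subsection{Construction of Controllers}
In either model, \eqref{eq:c} and~\eqref{eq:data} produce a controller
from the quadratic equation of the plant. For the plants of the examples
the required elements are already at hand.

\medskip\noindent
\textbf{Example~\ref{ex:quadratic} (continued).}
For $k=2$ and $l=3$ we take $u=1$, $v=-1$ and $t=0$. This gives
Anantharam's controller:
\[
  c=\frac{-1+\sqrt5i}{2},\qquad
  H(p,c)=\begin{bmatrix}-2&1+\sqrt5i\\ 1-\sqrt5i&-2\end{bmatrix}.
\]

\medskip\noindent
\textbf{Example~\ref{ex:delay} (continued).}
With $u=v=1/2$ and $t=0$ we obtain
\[
  c=\frac{1-x^2}{1+x^3},\qquad
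  H(p,c)=\frac12\begin{bmatrix}1+x^3&-(1+x^2+x^4)\\
                               1-x^2&1+x^3\end{bmatrix}.
\]
Up to the sign convention, this is the controller found
in~\cite{quadrat03a}; see also \cite[Example 5.1]{lq}.

\begin{note}\label{note:zero}
To see the role of $t=1$, enlarge $\IR[x^2,x^3]$ to the ring of elements
$f+\lambda\varepsilon$ with $f\in\IR[x^2,x^3]$ and $\lambda\in\IR$, where
$\varepsilon^2=0$ and $f\varepsilon=f(0)\varepsilon$. Its zerodivisors
are the elements with $f(0)=0$, and they form a prime ideal $\cZ$. The
plant of Example~\ref{ex:delay} still has no coprime factorization, as
one sees by setting $\varepsilon=0$. The choice $u=1+x^3/2$, $v=x^3/2$
satisfies $ua+vb=1$, but $vb$ is a nonzero element annihilating
$\varepsilon$. So the fraction $ua'/(vb)$ is undefined. With $d=1-x^2$
and $t=1$, formula~\eqref{eq:c} gives the causal stabilizing controller
\[
  c=\frac{(2x^2+x^3)(1-x^2)}{2-2x^2-x^3+2x^5+x^6}.
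\]
\end{note}

\section{Concluding Remarks}
We have proved Mori's condition, for rings with or without zerodivisors,
by exhibiting the causal controller~\eqref{eq:c}. The same formula
stabilizes every causal single-input single-output plant of his two
models.

The argument is a scalar one. It does not replace the multivariable
criterion of~\cite{moriabe} or the parameterization of all stabilizing
controllers in~\cite{mori99p}. We have also not addressed the closing
question of~\cite{mori99}, which asks over which rings every stabilizable
plant has a doubly coprime factorization.

\begin{thebibliography}{99}
\bibitem{anantharam}
V.~Anantharam, On stabilization and the existence of coprime
factorizations, \emph{IEEE Trans. Automat. Control} 30 (1985),
1030--1031.

\bibitem{cox}
D.~A.~Cox, \emph{Primes of the Form $x^2+ny^2$}, Wiley, New York, 1989.

\bibitem{lq}
P.~Laakkonen and A.~Quadrat, A fractional representation approach to the
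robust regulation problem for SISO systems, arXiv:1703.01803 (2017).

\bibitem{mori99}
K.~Mori, Feedback stabilization over commutative rings with no
right-/left-coprime factorizations, \emph{Proc. 38th IEEE Conference on
Decision and Control} (1999), 973--975; arXiv:math/9908088.

\bibitem{mori99p}
K.~Mori, A parameterization of stabilizing controllers over commutative
rings, arXiv:math/9908087 (1999).

\bibitem{mori00}
K.~Mori, Elementary factors and reduced minors for linear systems over
commutative rings, arXiv:math/0003064 (2000).

\bibitem{moriabe}
K.~Mori and K.~Abe, Feedback stabilization over commutative rings:
further study of the coordinate-free approach, arXiv:math/9902124 (1999).

\bibitem{quadrat03a}
A.~Quadrat, On a generalization of the Youla--Ku\v{c}era parametrization.
Part~I: the fractional ideal approach to SISO systems, \emph{Systems
Control Lett.} 50 (2003), 135--148.

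\bibitem{quadrat03b}
A.~Quadrat, The fractional representation approach to synthesis problems:
an algebraic analysis viewpoint. Part~II: internal stabilization,
\emph{SIAM J. Control Optim.} 42 (2003), 300--320.

\bibitem{vsf}
M.~Vidyasagar, H.~Schneider and B.~A.~Francis, Algebraic and topological
aspects of feedback stabilization, \emph{IEEE Trans. Automat. Control} 27
(1982), 880--894.
\end{thebibliography}

\end{document}
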